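# LEARNING LENGTH DISTRIBUTIONS AT THE MINIMAX RATE: POOLING FUTURES ALONG A TRAJECTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Remaining-length predictors for large language models (LLMs) can be supervised by sampling continuations from prefixes of ordinary trajectories. For fixed-feature CDF regression, the analysis of BranD gives the exact error incurred when each prefix is labeled by its own continuations. Even under the best allocation of $B$ calls, this error can reach $A/B$ times the trace of a sensitivity matrix, where $A$ is the length dispersion at the prompt. In this paper, we show that only the top $\sqrt{NB}$ eigenvalues of that matrix matter, where $N$ is the number of trajectories. We propose *Martingale-Pooled Supervision* (MaPS), which attains this bound without a pilot and without smoothness or realizability assumptions. A matching lower bound holds against all adaptive learners. For least squares, MaPS has excess risk at most $(1+o(1))A\sqrt{N/(8B)}$ as $B/N\to\infty$, for any feature dimension and any number of prefixes. The constant $8$ is optimal for nonadaptive sampling, and adaptive sampling cannot raise it above $12$.

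## 1 INTRODUCTION

An LLM serving system schedules requests and reserves memory before it knows how long the responses will be. A predictor of the remaining-length distribution supplies this information during decoding. Training one is costly, because an ordinary trajectory shows a single outcome per prefix and each further outcome requires a new generation. It is therefore important to know how small the prediction error can be made with a given number of continuations.

Recent work treats this question as one of allocation. BranD (Anonymous, 2026) proves that labeling each prefix $\mathbf v$ with $m_{\mathbf v}$ independent futures adds exactly $\sum_{\mathbf v}s_{\mathbf v}A_{\mathbf v}/m_{\mathbf v}$ to the risk of a ridge predictor. Here $s_{\mathbf v}$ is a sensitivity and $A_{\mathbf v}$ is a conditional dispersion. EPIG-Tree (Khomich et al., 2026) optimizes an objective of the same form for policy gradients, and adaptive stratified sampling learns the minimizer of such objectives online (Carpentier & Munos, 2011). Separately, Bigelow et al. (2026) find empirically that smoothing outcomes across neighboring prefixes saves many samples.

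These results leave open whether the allocation objective is the true cost of supervision. We show that it is not, because *the prefixes of a sampled trajectory are not unrelated conditions*. Their final-length distributions form a martingale, whose expected total squared movement equals the dispersion at the prompt. Adding prefixes adds no movement, although it can increase the allocation objective without bound.

MaPS exploits this structure through three components: (i) *Pooling along a trajectory*, which averages a forward and a backward filter with universal gains; (ii) *Spectral correction*, which uses direct futures only in the directions that matter most to the predictor; and (iii) *Pilot-free allocation*, which draws those futures from the features alone. Theorem 1 contains the sampling term of BranD as an endpoint and improves on it. Theorem 2 determines the minimax rate under every spectral bound, and Theorem 3 gives the leading constant.

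## 2 PROBLEM FORMULATION

This section recalls the fixed-feature setting of Anonymous (2026) and defines the spectrum used in our results.

**Prefixes and Targets.** The ordinary data $D_0$ consist of independent trajectories sampled from the target model on fixed prompts $\mathbf x_1,\dots,\mathbf x_N$, which may repeat. Response lengths satisfy $L\le C$. At an active prefix $\mathbf v$ of age $t_{\mathbf v}$, let $F_{\mathbf v}\in\mathbb R^C$ be the CDF of $L-t_{\mathbf v}$ on $r=0,\dots,C-1$. Define

$$A_{\mathbf v}=\sum_rF_{\mathbf v}(r)(1-F_{\mathbf v}(r)),\qquad \bar A=\frac1N\sum_{i=1}^NA_{\mathbf x_i}.$$

**Fixed-Feature Regression.** A *design* consists of a pool $\mathcal V$ of ordinary prefixes, features $\mathbf z_{\mathbf u}\in\mathbb R^d$, weights $w_{\mathbf v}\ge0$, a regularizer $\gamma\ge0$, and a finite evaluation measure $Q$ on the ordinary prefixes. All of these may depend arbitrarily on $D_0$. Put

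$$V=\gamma I_d+\sum_{\mathbf v\in\mathcal V}w_{\mathbf v}\mathbf z_{\mathbf v}\mathbf z_{\mathbf v}^\top,\qquad \Sigma=\sum_{\mathbf u}Q(\mathbf u)\mathbf z_{\mathbf u}\mathbf z_{\mathbf u}^\top.$$

The ridge fit to labels $Y\in\mathbb R^{\mathcal V\times C}$ is $\Theta(Y)=V^\dagger\sum_{\mathbf v}w_{\mathbf v}\mathbf z_{\mathbf v}Y_{\mathbf v}^\top$, where $\dagger$ is the pseudoinverse. The oracle-label fit is $\Theta^\circ=\Theta(F)$. The *risk* and the *sampling error* are

$$\mathcal E(\Theta)=\sum_{\mathbf u}Q(\mathbf u)\|\Theta^\top\mathbf z_{\mathbf u}-F_{\mathbf u}\|^2,\qquad \mathcal D(\Theta)=\|\Sigma^{1/2}(\Theta-\Theta^\circ)\|_{\rm F}^2.$$

Let $\bar F_{\mathbf v}$ be the empirical CDF of $m_{\mathbf v}$ direct futures. Theorem 1 of Anonymous (2026) states that, in expectation over these futures,

$$\mathbb E_{\rm prod}\mathcal E(\Theta(\bar F))-\mathcal E(\Theta^\circ)=J(\boldsymbol m):=\sum_{\mathbf v\in\mathcal V}\frac{s_{\mathbf v}A_{\mathbf v}}{m_{\mathbf v}},\qquad s_{\mathbf v}=w_{\mathbf v}^2\|\Sigma^{1/2}V^\dagger\mathbf z_{\mathbf v}\|^2.\tag{1}$$

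Since the labels are unbiased, $J(\boldsymbol m)$ also equals $\mathbb E_{\rm prod}\mathcal D(\Theta(\bar F))$. Below, $\mathbb E$ averages over $D_0$ as well as the continuations.

**Sensitivity Spectrum.** Fix in advance a rule that gives each active prefix on each trajectory a *reference weight* $\omega_{\mathbf v}\ge0$. The rule may use the prefix but not its future, and the weights on each trajectory sum to at most $1/N$. We require $\omega_{\mathbf v}>0$ on $\mathcal V$, attaching a repeated prefix to one of its trajectories. This does not restrict the design, since $\omega_{\mathbf v}=1/(NC)$ is always allowed.

Let $\Omega=\operatorname{diag}(\omega_{\mathbf v})_{\mathbf v\in\mathcal V}$, and let $M$ have columns $w_{\mathbf v}\Sigma^{1/2}V^\dagger\mathbf z_{\mathbf v}/\sqrt{\omega_{\mathbf v}}$. The *sensitivity matrix* is $K=M^\top M$, so that

$$\Sigma^{1/2}(\Theta(Y)-\Theta^\circ)=M\Omega^{1/2}(Y-F),\qquad s_{\mathbf v}=\omega_{\mathbf v}K_{\mathbf v\mathbf v}.\tag{2}$$

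Write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues, padded with zeros, and $\Lambda_k=\sum_{j\le k}\lambda_j$.

**Learners.** A learner makes at most $B$ continuation calls and outputs any $\Theta$. It sees the sampled tokens and their next-token distributions. It may choose each origin adaptively among all observed prefixes, including those on earlier continuations. It is *nonadaptive* if it chooses all origins among the ordinary prefixes before seeing any continuation.

**Key Challenge.** No allocation brings Eq. (1) below $(\sum_{\mathbf v}\sqrt{s_{\mathbf v}A_{\mathbf v}})^2/B$, so further progress requires different labels. Sharing outcomes between prefixes introduces bias. The target may drift or jump at unknown positions, and the pool may be too large for even one call per prefix.

## 3 OUR APPROACH

We construct pooled labels (Section 3.1), correct them with direct futures (Section 3.2), and specify where those futures are drawn (Section 3.3). Section 3.4 states the guarantees.

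### 3.1 Pooling Along a Trajectory

We spend $b\ge1$ calls on each trajectory. Set $n_0=\lceil\sqrt b\rceil$ and $n=b-n_0+1$. Starting from $0$, lay out consecutive half-open intervals $I_{\mathbf v}$ of length $N\omega_{\mathbf v}$ in order of age. For $u\in[0,1]$, let $\mathbf v(u)$ be the prefix whose interval contains $u$, or the completed response if there is none. A call on a completed response returns its length.

Encode a *total* length by $y(L)=(\mathbb 1_{\{L\le j\}})_{j=0}^{C-1}$, and put $u_k=(k-1)/n$. Let $Y_1$ be the average of $n_0$ encoded futures from $\mathbf v(u_1)$. For $2\le k\le n$, let $Y_k$ be one encoded future from $\mathbf v(u_k)$. Let $Y_{n+1}$ encode the length of the ordinary trajectory.

Define $x_0=1/2$ and $x_{j+1}=x_j+1/(4x_j)$. Starting from $P_1=Y_1$ and $U_{n+1}=Y_{n+1}$, compute for $2\le k\le n$

$$P_k=P_{k-1}+\frac{Y_k-P_{k-1}}{2x_{n+1-k}},\qquad U_k=U_{k+1}+\frac{Y_k-U_{k+1}}{1+2x_{n-k}}.\tag{3}$$

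Set $\widetilde G(u)=(P_k+U_{k+1})/2$ on $[u_k,u_{k+1})$. For $b=0$, we instead set $\widetilde G(u)=y(L)$, using the ordinary trajectory alone.

The pooled label $\widetilde F_{\mathbf v}(r)$ is coordinate $r+t_{\mathbf v}$ of the average of $\widetilde G$ over $I_{\mathbf v}$. Coordinates beyond $C-1$ equal one.

### 3.2 Spectral Correction

For a threshold $\tau\ge0$, let $S$ be obtained from $K$ by replacing each positive eigenvalue $\lambda$ with $(1-\tau/\sqrt\lambda)_+$. Given an estimate $W$ of $F-\widetilde F$ from fresh futures, we output

$$\widehat\Theta_\tau=\Theta\big(\widetilde F+\Omega^{-1/2}S\Omega^{1/2}W\big).\tag{4}$$

Only the labels change; the regression is the same as before. The relevant sensitivities become

$$s_{\mathbf v}(\tau)=\omega_{\mathbf v}(SKS)_{\mathbf v\mathbf v}\le s_{\mathbf v},\qquad \Gamma_\tau=\operatorname{tr}(SKS)=\sum_j(\sqrt{\lambda_j}-\tau)_+^2.$$

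At prefixes with $s_{\mathbf v}(\tau)=0$, no direct future is needed and we set $W_{\mathbf v}=0$. Throughout, $0/0=0$.

### 3.3 Continuation Allocation

**Given Counts.** For any counts $\boldsymbol m$ committed before the direct futures are drawn, such as those of BranD, we take $W_{\mathbf v}=\bar F_{\mathbf v}-\widetilde F_{\mathbf v}$.

**Pilot-Free Allocation.** For a total budget $B\ge N$, set

$$b=\lfloor B/(2N)\rfloor,\qquad B'=B-Nb,\qquad k=\lceil\sqrt{NB}\rceil,\qquad \tau=\sqrt{\lambda_k}.$$

If $\Gamma_\tau>0$, draw $B'$ independent origins with probabilities $\pi_{\mathbf v}=s_{\mathbf v}(\tau)/(\omega_{\mathbf v}\Gamma_\tau)$, and sample one future from each. Writing $Y$ for the remaining-length indicator vector of a future, take

$$W_{\mathbf v}=\frac1{B'\pi_{\mathbf v}}\sum_{\text{futures at }\mathbf v}(Y-\widetilde F_{\mathbf v}).\tag{5}$$

This learner is nonadaptive, uses no dispersion estimates, and permits $B<|\mathcal V|$.

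### 3.4 Theoretical Justification

Let $\Delta=\mathcal E(\Theta^\circ)-\min_\Theta\mathcal E(\Theta)$, and define

$$c_0=1,\qquad c_b=\min\Big\{\frac1{\sqrt b},\ \frac1{\sqrt{8b}}+\frac1b\Big\}\quad(b\ge1).$$

**Theorem 1 (Prediction error).** *For every target model and design, every fixed $b\ge0$ and $\tau\ge0$, and any given counts,*

$$\mathbb E\mathcal D(\widehat\Theta_\tau)\le\mathbb E\sum_{\mathbf v\in\mathcal V}\frac{s_{\mathbf v}(\tau)A_{\mathbf v}}{m_{\mathbf v}}+\tau^2c_b\bar A,\tag{6}$$

$$\mathbb E\mathcal E(\widehat\Theta_\tau)\le\mathbb E\mathcal E(\Theta^\circ)+\mathbb E\mathcal D(\widehat\Theta_\tau)+2\tau\sqrt{c_b\bar A\,\mathbb E\Delta}.\tag{7}$$

*Both are equalities at $\tau=0$. If $\lambda_1\le\bar\lambda$ surely and $\bar J=\mathbb EJ(\boldsymbol m)\in(0,\infty)$, then some $\tau>0$ gives*

$$\mathbb E\mathcal D(\widehat\Theta_\tau)\le\Big(\frac1{\bar J}+\frac1{\bar\lambda c_b\bar A}\Big)^{-1}<\bar J.\tag{8}$$

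The endpoint $\tau=0$ recovers Eq. (1). With $b=0$, Eq. (8) lowers the sampling error using exactly the same calls as BranD, although its threshold depends on the unknown ratio $\bar J/\bar A$. The next result requires no such knowledge.

**Theorem 2 (Minimax sampling error).** *Let $B\ge N$ and $k=\lceil\sqrt{NB}\rceil$.*

*(a) For every target model and design, the pilot-free learner satisfies*

$$\mathbb E\big[\mathcal D(\widehat\Theta_\tau)/\Lambda_k\big]\le6\bar A/B.$$

*For the remaining parts, fix $A=\ell/4$ with $\ell$ a positive integer, and fix $1>\bar\lambda_1\ge\dots\ge\bar\lambda_d>0$. Pad this sequence with zeros and denote its partial sums by $\bar\Lambda_j$.*

*(b) There are a design with $\lambda_j\le\bar\lambda_j$ for all $j$ and a finite class of target models with $\bar A\le A$ on which every learner has worst-case error*

$$\mathbb E\mathcal D\ge c\,A\bar\Lambda_k/B,$$

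*where $c>0$ is an absolute constant.*

*(c) There are a design with spectrum $(\bar\lambda_j)$ and a target model with $\bar A=A$ for which every allocation of $B$ calls has $J(\boldsymbol m)\ge A\bar\Lambda_d/B$.*

Under the spectral bound $(\bar\lambda_j)$, the minimax sampling error is thus of order $A\bar\Lambda_k/B$. Direct labels pay for all $d$ eigenvalues, even when every $A_{\mathbf v}$ is known. The condition $\bar\lambda_1<1$ is only a normalization, since rescaling $Q$ rescales both $K$ and $\mathcal D$.

We call a design *matched* if $\gamma=0$, $Q$ is supported on $\mathcal V$, and $w_{\mathbf v}=Q(\mathbf v)\le\omega_{\mathbf v}$. In that case $\Delta=0$, and $\mathcal D$ is exactly the excess risk over the best linear predictor.

**Theorem 3 (Leading constant).** *(a) For every target model and matched design, pooling with $b=\lfloor B/N\rfloor\ge1$ gives*

$$\mathbb E\mathcal E(\Theta(\widetilde F))\le\mathbb E\min_\Theta\mathcal E(\Theta)+\bar A\Big(\frac1{\sqrt{8b}}+\frac1b\Big).\tag{9}$$

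*(b) Fix $\epsilon>0$ and $A=\ell/4$, and let $B/N$ exceed a threshold depending only on $\epsilon$. There are a matched design and a finite class of target models with $\bar A\le A$ on which every nonadaptive learner has worst-case expected excess risk at least*

$$(1-\epsilon)A\sqrt{N/(8B)}.$$

*The same statement holds for all learners with $12$ in place of $8$.*

The filters in Eq. (3) are therefore asymptotically minimax among nonadaptive learners, including the constant. Pilots, sequential allocation, and restarts from new prefixes can together reduce the leading worst-case error by a fraction of at most $1-\sqrt{2/3}<19\%$. All proofs are in Appendix B.

## 4 COMPARISON WITH DIRECT LABELS

**Rates.** Table 1 specializes Theorem 2. The gain is polynomial when the spectrum carries most of its mass beyond index $\sqrt{NB}$, as can happen with dense pools and high-dimensional features. For pools with at most $\sqrt{NB}$ prefixes, the worst-case order is unchanged.

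Table 1: Worst-case sampling error divided by $A$, up to constants, for $d\ge\sqrt{NB}$ and fixed $0<\alpha<1$.

| Spectral bound | Eq. (1), best allocation | MaPS and lower bound |
|---|---|---|
| $\bar\lambda_j\asymp1$ | $d/B$ | $\sqrt{N/B}$ |
| $\bar\lambda_j\asymp j^{-\alpha}$ | $d^{1-\alpha}/B$ | $(NB)^{(1-\alpha)/2}/B$ |

**A Finite Budget.** Consider one trajectory with $2000$ equally weighted prefixes and one-hot features. If the length is decided after these prefixes, Eq. (1) requires $200{,}000$ calls to reach excess risk $0.01\bar A$. Eq. (9) guarantees that accuracy with $1450$ calls, for every target model.

## 5 CONCLUSION AND FUTURE WORK

Pooling futures along sampled trajectories replaces the trace of the sensitivity matrix by the sum of its top $\sqrt{NB}$ eigenvalues, and no learner improves this order in the worst case.

Our guarantees concern fixed features and unit call costs. Unlike Eq. (1), they average over the ordinary trajectories. The lower bounds use constructed designs and large vocabularies, so they do not assert optimality on each individual design. The exact adaptive constant, which lies between $1/\sqrt{12}$ and $1/\sqrt8$, remains open. We report no experiments, and the effect on neural refitting is untested.

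## A RELATED WORK AND DISCUSSION

**Continuation Allocation.** The setting, the quantities $s_{\mathbf v}$ and $A_{\mathbf v}$, and Eq. (1) are due to Anonymous (2026). Their information-aware extension assumes that the conditional CDFs are linear in the features, which we do not. Khomich et al. (2026) derive a cost-sensitive Neyman rule for suffix rollouts. Carpentier & Munos (2011) and Fontaine et al. (2021) compete with oracle allocations for stratified means and linear regression. Theorem 2 shows that, along sampled trajectories, the oracle allocation of direct labels is itself a suboptimal benchmark.

**Sharing Outcomes Across Conditions.** The closest method is that of Bigelow et al. (2026), who combine change-point detection with kernel pooling across token positions and evaluate it empirically. The idea of smoothing neighboring prefixes is thus not ours. Zou et al. (2026, Proposition 2) use the classical identity between the expected quadratic variation of prefix values and the outcome variance to score branching points. Nested simulation pools inner samples under smoothness assumptions (Hong et al., 2017), and the $n^{-1/2}$ squared-error rate for a Brownian path observed in noise is classical (Plaskota, 1992). To our knowledge, the universal gains in Eq. (3), their sharp constant, and the spectral minimax rate are new.

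**Techniques.** Combining two filters follows Fraser & Potter (1969), and $S$ has the form of Pinsker's (1980) filter. Eq. (5) is a difference estimator (Cassel et al., 1976) under leverage sampling (Drineas et al., 2006). The lower bounds use the van Trees argument (Gill & Levit, 1995) and the hierarchical urn construction of Teh et al. (2006).

## B PROOFS

Throughout, write

$$X=\sum_{\mathbf v\in\mathcal V}\omega_{\mathbf v}\|\widetilde F_{\mathbf v}-F_{\mathbf v}\|^2,\qquad Z=\sum_{\mathbf v\in\mathcal V}\omega_{\mathbf v}A_{\mathbf v}.$$

The expectation $\mathbb E_{\rm prod}$ is conditional on everything that precedes the draws used for $W$.

### B.1 Pooled-Target Estimation

**Lemma 1 (Pooled-target error).** $\mathbb EX\le c_b\bar A$ *and* $\mathbb EZ\le\bar A$.

*Proof.* Fix a trajectory with prompt $\mathbf x$. Because the reference weights do not use the future, the ages of $\mathbf v(u)$ are bounded stopping times, nondecreasing in $u$. Hence $G(u)=\mathbb E[y(L)\mid\mathbf v(u)]$ is a martingale with $G(1)=y(L)$. Put $a(u)=\mathbb E\|y(L)-G(u)\|^2=\mathbb EA_{\mathbf v(u)}$, where a completed response has dispersion zero. Orthogonality of martingale increments gives

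$$a(u)\le A_{\mathbf x},\qquad \mathbb E\|G(u')-G(u)\|^2=a(u)-a(u')\quad(u\le u').$$

This trajectory contributes at most $N^{-1}\int_0^1a(u)\,du$ to $\mathbb EZ$, which proves the second claim.

Shifting to remaining-length coordinates does not increase the norm of a difference. By Jensen's inequality on each $I_{\mathbf v}$, the first claim therefore follows from

$$\mathbb E\int_0^1\|\widetilde G(u)-G(u)\|^2du\le c_bA_{\mathbf x}.\tag{10}$$

For $b=0$, the left side is $\int_0^1a(u)\,du$, so assume $b\ge1$. Write

$$a_k=a(u_k),\qquad \alpha_k=\mathbb E\|P_k-G(u_k)\|^2,\qquad \beta_k=\mathbb E\|U_k-G(u_k)\|^2.$$

Then $\alpha_1=a_1/n_0$ and $a_{n+1}=\beta_{n+1}=0$. Given the whole trajectory, the noises $Y_k-G(u_k)$ are independent and centered. They are thus orthogonal to each other and to all increments of $G$. For $k\ge2$, their second moments are $a_k$.

Let $u\in[u_k,u_{k+1})$. The error $P_k-G(u)$ is a fixed linear combination of noises with index at most $k$ and increments before $u$. The error $U_{k+1}-G(u)$ involves only later noises and later increments. The two errors are orthogonal, with second moments $\alpha_k+a_k-a(u)$ and $\beta_{k+1}+a(u)-a_{k+1}$. Hence the left side of Eq. (10) equals

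$$\frac1{4n}\Big(a_1+\sum_{k=1}^n\alpha_k+\sum_{k=2}^{n}\beta_k\Big).\tag{11}$$

*Forward filter.* For $2\le k\le n$, let $x=x_{n+1-k}$, $x'=x+1/(4x)$, and $g=1/(2x)$. Then

$$\alpha_k=(1-g)^2(\alpha_{k-1}+a_{k-1}-a_k)+g^2a_k.$$

Multiply by $x$ and use $x(1-g)^2=x'-1$ and $xg^2=x'-x$. This gives

$$\alpha_k=\Phi_{k-1}-\Phi_k,\qquad \Phi_k:=(x_{n+1-k}-1)(\alpha_k+a_k).$$

Since $x_1=1$, we have $\Phi_n=0$. Telescoping yields $a_1+\sum_{k=1}^n\alpha_k=x_n(1+1/n_0)a_1$.

*Backward filter.* Now let $x=x_{n-k}$, $x'=x+1/(4x)$, and $g=1/(1+2x)$. Then

$$\beta_k=(1-g)^2(\beta_{k+1}+a_k-a_{k+1})+g^2a_k.$$

Multiply by $1+x'=(1+2x)^2/(4x)$ and use $(1+x')(1-g)^2=x$ and $(1+x')g^2=x'-x$. This gives

$$\beta_k=\Psi_k-\Psi_{k+1},\qquad \Psi_k:=x_{n+1-k}(a_k-\beta_k).$$

Since $\Psi_{n+1}=0$, we obtain $\sum_{k=2}^n\beta_k=\Psi_2\le x_na_1$.

*The constant.* Eq. (11) is now at most $e_bA_{\mathbf x}$, where $e_b=x_n(2+1/n_0)/(4n)$. For $b=1,2,3$, the values of $e_b$ are $3/4$, $5/8$, and $25/64$, each at most $c_b$.

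The recursion $x_{j+1}^2=x_j^2+1/2+1/(16x_j^2)$ gives $x_j^2\ge(j+1)/2$ for $j\ge1$. Substituting this back into the recursion,

$$x_n^2\le\frac{n+1}2+\frac{\ln n}8\le\frac n2+\frac{1+\sqrt n}4\le\big(\sqrt{n/2}+0.3\big)^2.$$

For $b\ge4$, we have $n\ge b-\sqrt b\ge b/2$, and so $n^{-1/2}\le b^{-1/2}(1+b^{-1/2})$. Therefore,

$$e_b\le\Big(1+\frac1{2\sqrt b}\Big)\Big(\frac{1+b^{-1/2}}{\sqrt{8b}}+\frac{0.3}b\Big)\le\frac1{\sqrt{8b}}+\frac{1.75/\sqrt8+0.375}b\le\frac1{\sqrt{8b}}+\frac1b\le\frac1{\sqrt b}.$$

This proves Eq. (10). □

### B.2 Proof of Theorem 1

*Proof.* By Eqs. (2) and (4),

$$\Sigma^{1/2}(\widehat\Theta_\tau-\Theta^\circ)=M(I-S)\Omega^{1/2}(\widetilde F-F)+MS\Omega^{1/2}(W+\widetilde F-F).\tag{12}$$

The singular values of $M(I-S)$ are $\min\{\sqrt{\lambda_j},\tau\}$, so the first term has squared norm at most $\tau^2X$.

Column $\mathbf v$ of $MS\Omega^{1/2}$, denoted by $\mathbf g_{\mathbf v}$, has squared norm $s_{\mathbf v}(\tau)$. The second term is $\sum_{\mathbf v}\mathbf g_{\mathbf v}(\bar F_{\mathbf v}-F_{\mathbf v})^\top$. Under $\mathbb E_{\rm prod}$, its summands are independent and centered, with second moments $s_{\mathbf v}(\tau)A_{\mathbf v}/m_{\mathbf v}$. Lemma 1 now gives Eq. (6).

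Let $\Theta^\star$ minimize $\mathcal E$. The normal equations give $\mathcal E(\Theta)=\mathcal E(\Theta^\star)+\|\Sigma^{1/2}(\Theta-\Theta^\star)\|_{\rm F}^2$ for every $\Theta$. Hence

$$\mathcal E(\widehat\Theta_\tau)=\mathcal E(\Theta^\circ)+\mathcal D(\widehat\Theta_\tau)+2\big\langle\Sigma^{1/2}(\widehat\Theta_\tau-\Theta^\circ),\Sigma^{1/2}(\Theta^\circ-\Theta^\star)\big\rangle.$$

Under $\mathbb E_{\rm prod}$, only the first term of Eq. (12) contributes to the inner product, and its contribution is at most $\tau\sqrt{X\Delta}$. Cauchy–Schwarz gives Eq. (7). At $\tau=0$, that first term vanishes, so both bounds are equalities.

Finally, take $\tau=\vartheta\sqrt{\bar\lambda}$ with $\vartheta\in(0,1)$. For $\lambda\le\bar\lambda$, we have $(\sqrt\lambda-\tau)_+\le(1-\vartheta)\sqrt\lambda$. Thus $SKS\preceq(1-\vartheta)^2K$, and the right side of Eq. (6) is at most $(1-\vartheta)^2\bar J+\vartheta^2\bar\lambda c_b\bar A$. Choosing $\vartheta=\bar J/(\bar J+\bar\lambda c_b\bar A)$ gives Eq. (8). □

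### B.3 Tools for the Lower Bounds

Write $q(p)=p(1-p)$. For $\theta>1$, a *$\theta$-step* from $p$ draws $p'\sim\operatorname{Beta}((\theta-1)p,(\theta-1)(1-p))$. It satisfies

$$\mathbb Ep'=p,\qquad \operatorname{Var}p'=q(p)/\theta,\qquad \mathbb Eq(p')=(1-1/\theta)q(p).\tag{13}$$

Fix $\theta_1,\dots,\theta_T>1$ and a positive integer $\ell$. The *chain experiment* has $N$ independent chains with $p_{i,0}=1/2$, where $p_{i,t}$ is a $\theta_t$-step from $p_{i,t-1}$. The learner receives one $\operatorname{Bernoulli}(p_{i,T})$ bit per chain. It then requests at most $B$ draws from $\operatorname{Bernoulli}(p_{i,t})$ at positions of its choice.

Set $C=T+2+\ell$. The label at $(i,t)$ is the remaining-length CDF when $L=T+2$ with probability $p_{i,t}$ and $L=C$ otherwise. Exactly $\ell$ of its coordinates equal $p_{i,t}$, and the others are known.

**Lemma 2 (Reduction to chains).** *Consider a design supported on ages at most $T$ that depends only on the indices $(i,t)$. For every $\delta>0$, there is a finite class of target models with $\bar A\le\ell/4$ on which every learner has worst-case $\mathbb E\mathcal D$ at least the Bayes risk of the chain experiment minus $\delta$. The same holds with nonadaptive learners on both sides.*

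*Proof.* Use $N$ distinct prompts. For each, take a tree of depth $T+1$ with $n_{\rm voc}$ children per node. Give the root the value $1/2$. For $1\le t\le T$, give each node at depth $t$ an independent $\theta_t$-step from the value of its parent. Give each leaf an independent Bernoulli bit whose mean is the value of its parent.

The target model emits $T+1$ uniform tokens, which select a leaf. It then emits EOS if the bit is one, and $\ell$ filler tokens followed by EOS otherwise. This defines a prior on finitely many models, each with $\bar A\le\ell/4$. The values along the ordinary trajectories have the law of the chains.

Given the value $p$ of a node, the fraction of ones below it is an average of $n_{\rm voc}$ independent $[0,1]$ variables with mean $p$. The true labels therefore converge in $L^2$ to the chain labels as $n_{\rm voc}\to\infty$. Moreover, outside an event of probability at most $B(B+1)/n_{\rm voc}$, every call from an internal node moves to an unvisited child and so follows a fresh line of descent.

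Projecting $\Sigma^{1/2}\Theta$ onto the compact convex set $\{\Sigma^{1/2}\Theta(Y):Y\in[0,1]^{\mathcal V\times C}\}$ does not increase the loss. It also makes the loss bounded and Lipschitz in the labels, uniformly in $n_{\rm voc}$. At a cost of at most $\delta$, we may therefore use the chain labels and assume that all lines of descent are fresh. Tokens and next-token distributions then reveal nothing beyond the leaf bits.

It remains to simulate calls from nodes off the ordinary trajectories. We use the urn representation of Blackwell & MacQueen (1973). Let $p'$ be a $\theta$-step from $p$, and integrate it out. After $j$ draws from $\operatorname{Bernoulli}(p')$, the next draw copies a uniformly chosen earlier draw with probability $j/(\theta-1+j)$. Otherwise it is a new draw from $\operatorname{Bernoulli}(p)$.

Replace the values of all off-trajectory nodes by these urns, from the deepest level upward. This preserves the joint law of the observations. Each call passes at most one request from each node to its parent, so it uses at most one draw on an ordinary trajectory. Every learner can thus be simulated in the chain experiment with budget $B$. A nonadaptive learner remains nonadaptive. □

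**Lemma 3 (Local information bound).** *Fix an integer $h\ge2$ and $\eta\in(0,1/4)$. There is $\theta_0(h,\eta)$ such that the following holds for $\theta\ge\theta_0$ and every fixed $p_0$ with $q:=q(p_0)\ge\eta$.*

*Generate $p_1,\dots,p_h$ by $\theta$-steps. A randomized learner sees $p_0$ and $p_h$, and adaptively makes a bounded number of draws, of which $n_s$ are from $\operatorname{Bernoulli}(p_s)$. Then for every estimator $\widehat p_t$ and every $f\in\mathbb R^{\{0,\dots,h\}}$ with $f_0=f_h=0$,*

$$\mathbb E(\widehat p_t-p_t)^2+(1+\eta)\frac q{\theta^2}\mathbb E\sum_sn_sf_s^2\ge(1-\eta)\frac q\theta\Big[2f_t-(1+\eta)\sum_{s=1}^h(f_s-f_{s-1})^2\Big].\tag{14}$$

*Proof.* We may assume $\widehat p_t\in[0,1]$. Let $\varphi$ be the standard normal density. Multiply it by the square of a sufficiently wide smooth cutoff and normalize. This gives a smooth, compactly supported density $\phi$ with Fisher information at most $1+\eta$ and with $\phi^{\otimes h}\le(1-\eta)^{-1/2}\varphi^{\otimes h}$.

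Put $\xi_s=\sqrt{\theta/q}\,(p_s-p_{s-1})$. As $\theta\to\infty$, we have $q(p_s)/q\to1$, and Stirling's formula shows that the density of $\xi$ tends to $\varphi^{\otimes h}$. Both limits are uniform for $\xi$ in a compact set and $q\ge\eta$. For large $\theta$, the density of $\xi$ is therefore at least $(1-\eta)\phi^{\otimes h}$, and $q(p_s)\ge q/(1+\eta)$ on the support of $\phi^{\otimes h}$.

The left side of Eq. (14) is the expectation of a nonnegative quantity. It thus suffices to prove Eq. (14) under the prior $\xi\sim\phi^{\otimes h}$, without the factor $1-\eta$.

Condition on the learner's private randomness. Let $\mathcal S$ be the derivative of the log joint density of the parameters and observations in the direction $g=(q/\theta)f$:

$$\mathcal S=\sqrt{\theta/q}\sum_{s=1}^h(g_s-g_{s-1})\frac{\phi'(\xi_s)}{\phi(\xi_s)}+\sum_{\text{draws }(s,Y)}g_s\frac{Y-p_s}{q(p_s)}.$$

This direction fixes $p_0$ and $p_h$. For a given transcript, it therefore changes neither the query choices nor $\widehat p_t$. Integration by parts gives $\mathbb E[(\widehat p_t-p_t)\mathcal S]=g_t$.

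The terms of the first sum are independent and centered. Given $\xi$, those of the second sum are martingale differences. Hence

$$\mathbb E\mathcal S^2\le(1+\eta)\Big[\frac q\theta\sum_s(f_s-f_{s-1})^2+\frac q{\theta^2}\mathbb E\sum_sn_sf_s^2\Big].$$

Taking expectations in $(\widehat p_t-p_t)^2\ge2(\widehat p_t-p_t)\mathcal S-\mathcal S^2$ proves the claim. □

Lemma 3 applies to any block of $h$ steps with a common $\theta$ in the chain experiment, conditionally on the initial value of the block. Indeed, by the Markov property, a learner that knows the two endpoints can simulate all values and draws outside the block.

### B.4 Proof of Theorem 2

*Proof of (a).* Eq. (12) still holds. If $\Gamma_\tau>0$, the matrix $MS\Omega^{1/2}W$ is the average of $B'$ conditionally independent copies of $\mathbf g_{\mathbf v}(Y-\widetilde F_{\mathbf v})^\top/\pi_{\mathbf v}$. Each copy has mean $MS\Omega^{1/2}(F-\widetilde F)$ and second moment

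$$\sum_{\mathbf v:\pi_{\mathbf v}>0}\frac{s_{\mathbf v}(\tau)}{\pi_{\mathbf v}}\big(A_{\mathbf v}+\|\widetilde F_{\mathbf v}-F_{\mathbf v}\|^2\big)\le\Gamma_\tau(Z+X).$$

If $\Gamma_\tau=0$, then $MS=0$. In both cases,

$$\mathbb E_{\rm prod}\mathcal D(\widehat\Theta_\tau)\le\tau^2X+\Gamma_\tau(Z+X)/B'.$$

For $\tau^2=\lambda_k$, we have $\tau^2\le\Lambda_k/k$ and $\Gamma_\tau\le\Lambda_k$. Also $B'\ge B/2$ and $c_b\le\min\{1,2\sqrt{N/B}\}$, including when $b=0$. Dividing by $\Lambda_k$ and applying Lemma 1 gives

$$\mathbb E[\mathcal D/\Lambda_k]\le\frac{c_b\bar A}k+\frac{2\bar A}{B'}\le\frac{6\bar A}B.\qquad\square$$

*Proof of (b).* Let $R=\lceil\sqrt{B/N}\rceil$, so that $NR\ge k$ and $B\le NR^2\le4B$. Set $T=2R$ and $\theta_t=\theta=\kappa R$, where $\kappa=\max\{10,\theta_0(2,1/8)\}$. The pool consists of the odd ages below $T$, with $\omega_{\mathbf v}=w_{\mathbf v}=Q(\mathbf v)=1/(NR)$.

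By the Schur–Horn theorem (Horn, 1954), any list of real eigenvalues is realized by a real symmetric matrix with constant diagonal. Choose such a matrix $K_0$ for $\bar\lambda_1,\dots,\bar\lambda_{NR}$, and let $H=K_0^{1/2}$. Take $\gamma=1$, and take the features to be the rows of $\sqrt{NR}\,[H(I-H)^{-1}]^{1/2}$. They span at most $d$ dimensions. Then $\Sigma=H(I-H)^{-1}$, $V=(I-H)^{-1}$, and $M=H$. It follows that

$$K=K_0,\qquad s_{\mathbf v}=\bar\Lambda_{NR}/(NR)^2.$$

In the chain experiment, reveal all values at even ages. The values at odd ages are then independent. They remain independent under the posterior, because the likelihood of an adaptive transcript factorizes over them. The posterior mean minimizes a quadratic loss, so Eq. (2) gives

$$\mathbb E\mathcal D\ge\ell\sum_{\mathbf v}s_{\mathbf v}\,\mathbb E\operatorname{Var}(p_{\mathbf v}\mid\text{data}).\tag{15}$$

By Eq. (13), at every age $\mathbb Eq\ge(1-2R/\theta)/4\ge1/5$, and so $\mathbb E[q\mathbb 1_{\{q\ge1/8\}}]\ge3/40$. Apply Lemma 3 around each odd age, with $h=2$, $\eta=1/8$, and $f_1=1/2$, on the event that the preceding value has $q\ge1/8$. The right side of Eq. (14) is $49q/(128\theta)$. Writing $n_{\mathbf v}$ for the number of draws at $\mathbf v$ and using $q\le1/4$, we obtain

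$$\mathbb E\operatorname{Var}(p_{\mathbf v}\mid\text{data})\ge\frac1{50\theta}-\frac{\mathbb En_{\mathbf v}}{10\theta^2}.$$

Summing over the pool gives at least $N/(50\kappa)-N/(10\kappa^2)\ge N/(100\kappa)$. By Eq. (15), the Bayes risk is at least

$$\frac{\ell\bar\Lambda_{NR}}{100\kappa NR^2}\ge\frac{A\bar\Lambda_k}{100\kappa B}.$$

Lemma 2 gives the claim with $c=1/(200\kappa)$. □

*Proof of (c).* Use the same design with any $R$ such that $NR\ge d$. Let a fair coin at token $T+1$ decide between the two lengths. Then $A_{\mathbf v}=\bar A=A$ and $s_{\mathbf v}=\bar\Lambda_d/(NR)^2$. By Cauchy–Schwarz,

$$J(\boldsymbol m)\ge\frac1B\Big(\sum_{\mathbf v}\sqrt{s_{\mathbf v}A_{\mathbf v}}\Big)^2=\frac{A\bar\Lambda_d}B.\qquad\square$$

### B.5 Proof of Theorem 3

*Proof of (a).* A matched design has $\Sigma=V$ and $w_{\mathbf v}^2/\omega_{\mathbf v}\le w_{\mathbf v}$. Hence $MM^\top\preceq V^{1/2}V^\dagger VV^\dagger V^{1/2}\preceq I$, and Eq. (2) gives $\mathcal D(\Theta(\widetilde F))\le X$. Since $\Theta^\circ$ minimizes $\mathcal E$, the excess risk equals $\mathcal D$. Lemma 1 gives Eq. (9). □

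*Proof of (b).* Put $\nu=1$ for nonadaptive learners and $\nu=2$ for general learners. Fix $\eta\in(0,1/16)$ and a function $f:\mathbb Z\to\mathbb R$ supported in $(-\rho,\rho)$, for an integer $\rho$, such that

$$a:=2f_0-(1+\eta)\sum_s(f_s-f_{s-1})^2>0.$$

Fix also an integer $h>2\rho$.

*Construction.* Take $T=hR$, with $R$ chosen below. Divide each chain into $R$ blocks of $h$ steps, numbered $j=R,R-1,\dots,1$ in chronological order. Use $\theta=hj$ in block $j$. The pool consists of ages $1,\dots,T$, with one-hot features and $\gamma=0$. Each prefix in block $j$ has

$$\omega=w=Q=\omega^{(j)}:=\frac{j^\nu}{Nh\sum_{l=1}^Rl^\nu}\le\frac{(\nu+1)j^\nu}{NhR^{\nu+1}}.$$

This design is matched. Let $\widehat p_{\mathbf v}$ be the average of the $\ell$ predicted coordinates whose true value is $p_{\mathbf v}$. Jensen's inequality gives $\mathcal D\ge\ell\sum_{\mathbf v}\omega_{\mathbf v}(\widehat p_{\mathbf v}-p_{\mathbf v})^2$.

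Let $q_{ij}$ be the value of $q$ at the start of block $j$ on chain $i$, and let $n_{ij}$ count the draws in the interior of that block. By Eq. (13), $4\mathbb Eq_{ij}=\prod_{l=j+1}^R(1-1/(hl))^h$. Each factor lies between $1-1/l$ and $e^{-1/l}\le l/(l+1)$. Therefore,

$$\frac j{4R}\le\mathbb Eq_{ij}\le\frac{j+1}{4R}.\tag{16}$$

*Summing the local bounds.* Retain the blocks with $j\ge\sqrt\eta R$. Since the weights increase with $j$, these blocks carry total weight at least $1-\sqrt\eta$. For large $R$, they also satisfy $hj\ge\theta_0(h,\eta)$ and $j\ge1/\eta$.

In each retained block, on the event $q_{ij}\ge\eta$, apply Lemma 3 to the translates $f(\cdot-t)$ for $\rho\le t<h-\rho$. Since $\sum_tf(s-t)^2\le\|f\|^2$ for every $s$,

$$\frac{\mathbb E\mathcal D}\ell\ge\sum_{i,\ j\text{ retained}}\omega^{(j)}\left[\frac{(1-\eta)(h-2\rho)a}{hj}\,\mathbb E[q_{ij}\mathbb 1_{\{q_{ij}\ge\eta\}}]-\frac{(1+\eta)\|f\|^2}{(hj)^2}\,\mathbb E[q_{ij}n_{ij}]\right].\tag{17}$$

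By Eq. (16), $\mathbb E[q_{ij}\mathbb 1_{\{q_{ij}\ge\eta\}}]\ge j/(4R)-\eta\ge(1-4\sqrt\eta)j/(4R)$. The positive terms of Eq. (17) thus sum to at least $\zeta a/(4T)$, where

$$\zeta=(1-\eta)(1-2\rho/h)(1-4\sqrt\eta)(1-\sqrt\eta).$$

For the negative terms, we claim that

$$\frac{\omega^{(j)}\,\mathbb E[q_{ij}n_{ij}]}{(hj)^2}\le\frac{(1+\eta)(\nu+1)}{4NT^3}\,\mathbb En_{ij}.\tag{18}$$

For $\nu=2$, this follows from $q_{ij}\le1/4$. For $\nu=1$, the count $n_{ij}$ depends only on the $N$ initial bits and on independent randomness. Reflecting chain $i$ by $p\mapsto1-p$ and flipping its bit preserves both the joint law and $q_{ij}$. Hence $q_{ij}$ is independent of the initial bits, and so of $n_{ij}$. The upper bound in Eq. (16) and $j\ge1/\eta$ then give Eq. (18).

Since $\sum_{i,j}n_{ij}\le B$ and $A=\ell/4$, Eqs. (17) and (18) yield

$$\frac{\mathbb E\mathcal D}A\ge\frac{\zeta a}T-(1+\eta)^2(\nu+1)\|f\|^2\frac B{NT^3}.$$

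*Choice of parameters.* Take $R=\big\lceil h^{-1}\sqrt{3(\nu+1)\|f\|^2B/(aN)}\big\rceil$. As $B/N\to\infty$, uniformly in $N$, $\ell$, and the learner,

$$\sqrt{\frac BN}\,\frac{\mathbb E\mathcal D}A\ge\Big(\zeta-\frac{(1+\eta)^2}3-o(1)\Big)\sqrt{\frac{a^3}{3(\nu+1)\|f\|^2}}.\tag{19}$$

For $f_s=(\sigma/2)e^{-|s|/\sigma}$, we have $2f_0=\sigma$ and, as $\sigma\to\infty$,

$$\sum_s(f_s-f_{s-1})^2=\frac{\sigma^2}2\tanh\frac1{2\sigma}\sim\frac\sigma4,\qquad \|f\|^2=\frac{\sigma^2}4\coth\frac1\sigma\sim\frac{\sigma^3}4.$$

Choose $\sigma$ large, truncate this function at a large radius $\rho$, take $\eta$ small, and finally take $h$ large. Then $a^3/\|f\|^2$ is arbitrarily close to $27/16$, and $\zeta-(1+\eta)^2/3$ is arbitrarily close to $2/3$. The limit of the right side of Eq. (19) is therefore arbitrarily close to

$$\frac23\sqrt{\frac{27/16}{3(\nu+1)}}=\frac1{2\sqrt{\nu+1}}.$$

This equals $1/\sqrt8$ for $\nu=1$ and $1/\sqrt{12}$ for $\nu=2$. Lemma 2 transfers both bounds to target models. □
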